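# A Computational Phase Transition in Concave Stochastic Games with Affine Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Which assumptions on the stage games of a nonzero-sum stochastic game make its stationary Markov perfect equilibria tractable? We answer this, at all but one discount factor, for a large class of such assumptions. Fix any family of concave stage games with bounded reward differences whose equilibria and payoffs are unique and uniformly Lipschitz under linear perturbations. Allow arbitrary common rewards and transitions that are affine in the joint action. We prove that the family has a *critical discount factor* $\gamma_c>0$. Below it, every game has exactly one equilibrium, which is pure, stable and found by value iteration at a geometric rate. Above it, equilibria can simulate arbitrary continuous circuits: constant-accuracy equilibria are PPAD-hard to find in finite games and need not exist on compact state spaces. Moreover $\gamma_c=1$ only for team games. The result covers stochastic potential games with strongly concave potentials and affine transitions. For cooperative agents with $q$ actions, individual entropy bonuses, and additive rewards and transitions, we show that $1/\gamma_c=\frac12\ln q+O(1)$ and $\gamma_c<0.87$ at every temperature. With non-additive common rewards, that problem is PPAD-hard at every discount factor.

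## 1 Introduction

Vehicles that share a road, firms that share a market and robots that share a task each bear their own costs while acting on a common state. Such systems are modelled by nonzero-sum stochastic games (SGs). The behaviour that multi-agent reinforcement learning usually seeks in them is a stationary Markov perfect equilibrium (MPE).

Finding an MPE is intractable in general, so some assumption is needed. The most useful assumptions concern the stage games, because they can be checked without solving the SG. Mguni et al. (2021) proposed one: the stage games share a potential, which also accounts for changes of state. They argued that such games have pure equilibria which can be computed in polynomial time and are stable under errors in the potential. Their reduction to a single decision process does not hold in general (Sec. 3.1). It is therefore still to be determined when a stagewise assumption delivers these three guarantees.

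In this paper we determine this for concave stage games with unique, Lipschitz equilibria and bounded reward differences. Transitions are affine in the joint action, and any common affine reward may be added. Every such class has a single threshold in the discount factor. Below it, existence, uniqueness, stability and efficient computation all hold, however large the state space and the common reward. Above it, all four fail, the last in the sense of PPAD-hardness. We do not decide what happens at the threshold itself.

Thus, away from the threshold, either plain value iteration solves the whole class or the class is PPAD-hard. Also, a single game with two equilibria proves hardness of its class at every larger discount factor.

The main step is a universality theorem. Unless the agents form a team, small acyclic games can compute any continuous function of their continuation values, but with a weakened output. Above the threshold they can also amplify. Together these two facts embed any continuous circuit in an SG of the class.

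The paper is organised as follows. After the related work, Sec. 3 defines the classes and relates them to stochastic potential games. Sec. 4 states the threshold and universality theorems. Sec. 5 treats learning from samples and locates the threshold for agents with entropy bonuses. All proofs are in the Supplementary Material.

## 2 Related Work

Computing a stationary MPE is PPAD-complete (Deng et al., 2021). Hardness holds for turn-based games with a constant discount factor (Daskalakis et al., 2023; Jin et al., 2023) and, even for coarse correlated equilibria, with a single controller (Farina et al., 2026). Kalogiannis and Panageas (2023) study the complexity of games with potential stage rewards. In these works the reduction designs the agents' individual rewards. Here the stage games are prescribed, and the reduction chooses only which of them to use, the common reward and the transitions.

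On the positive side, Markov potential games assume a potential for the value functions (Leonardos et al., 2021; Zhang et al., 2021). Both papers show that stage potentials (Monderer and Shapley, 1996) do not imply this. Hosseinirad et al. (2023) show that private control costs already destroy the potential in linear-quadratic feedback games. Guo et al. (2023) obtain equilibria up to an error determined by the distance from a potential game. Horst (2005) proves existence under a weak-interaction condition. Value iteration (Shapley, 1953) can cycle in general-sum games (Zinkevich et al., 2005). None of these results identifies the point at which tractability ends.

Levy (2013) showed that stationary equilibria can fail to exist on uncountable state spaces. Our non-existence argument uses the ergodic obstruction behind his example with deterministic transitions, which also appears in Simon (2003) and Hellman (2014).

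The form of our theorem is modelled on the hard-core model, where uniqueness on trees marks the boundary of efficient approximate counting (Weitz, 2006; Sly, 2010). Our growth rate is a nonlinear analogue of the joint spectral radius (Rota and Strang, 1960). We borrow the extraction of polynomials from a smoothed nonlinearity from Leshno et al. (1993), and we reduce from the Pure-Circuit problem of Deligkas et al. (2022).

## 3 Stochastic Games with Stagewise Assumptions

**Continuous Stochastic Games**

There are $N\ge2$ agents. Agent $i$ has a compact convex action set $\mathcal A_i\subset\mathbb R^{d_i}$, $d_i\ge1$, with nonempty interior. Put $\mathcal A=\prod_i\mathcal A_i\subset\mathbb R^d$. We write $|\cdot|$ for the maximum norm, $\|\cdot\|$ for the supremum norm of a function, $e_j$ for the coordinate vectors of $\mathbb R^N$ and $\mathbf 1=(1,\dots,1)$.

An SG has a standard Borel state space $\mathcal S$, a bounded measurable reward $r:\mathcal S\times\mathcal A\to\mathbb R^N$, a transition kernel $P$ and a discount factor $\gamma\in(0,1)$. It is *finite* if $\mathcal S$ is finite. An *$\epsilon$-MPE* is a profile of stationary, measurable, possibly randomised policies such that no agent gains more than $\epsilon$ by any deviation from any initial state. An MPE is a $0$-MPE.

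**Libraries of Stage Games**

A *stage game* is a continuous map $R:\mathcal A\to\mathbb R^N$ with each $R_i$ strictly concave in $a_i$. We identify a stagewise assumption with the set of stage games that it permits.

**Definition 1.** A nonempty set $\mathcal L$ of stage games is a *library* if there is $L<\infty$ such that every $R\in\mathcal L$ satisfies:

1. For each $y\in\mathbb R^d$, the game with payoffs $R_i(a)+\langle y,a\rangle$ has exactly one pure Nash equilibrium $a_R(y)$.
2. The maps $a_R$ and $U_R(y):=R(a_R(y))+\langle y,a_R(y)\rangle\mathbf 1$ are $L$-Lipschitz.
3. $\|R_i-R_j\|\le L$ for all $i,j$.

It is a *team library* if each difference $R_i(a)-R_j(a)$ depends on neither $a$ nor $R$.

**Definition 2.** An SG is an *$\mathcal L$-game* if, for every $s$, the law $P(\cdot\mid s,a)$ is affine in $a$ and
$$r(s,a)=R^s(a)+f(s,a)\mathbf 1,$$
where $R^s\in\mathcal L$ and the *common reward* $f(s,\cdot)$ is affine.

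No bound on $f$ is imposed across games.

**Proposition 1.** *The following are libraries.*

*(a) For fixed $\mu>0$ and fixed Lipschitz functions $F_i(a_{-i})$: all games $R_i=\phi+F_i$ in which $\phi$ is $C^1$ and $\mu$-strongly concave. This is a team library exactly when every $F_i$ is constant.*

*(b) For fixed $\mu>0$ and a fixed bound on the $C^1$ norm: any nonempty set of games for which $-(\nabla_{a_i}R_i)_i$ is $\mu$-strongly monotone (cf. Rosen, 1965).*

*(c) The single game $R_i(a)=\tau H(a_i)$, where $\tau>0$, $\mathcal A_i$ is the simplex on $q\ge2$ actions and $H$ is the Shannon entropy.*

### 3.1 Link to Stochastic Potential Games and Discussion

Mguni et al. (2021) impose a stage potential condition and a state transitivity condition. Together these say that
$$r_i(s,a)=\phi(s,a)+F_i(a_{-i}).$$
All games built from libraries (a) and (c) have this form. Their Theorem 1 asserts that solving the *dual MDP*, which has reward $\phi$, yields an MPE. However, agent $i$ can change the state, the others respond to the state, and their responses change $F_i$.

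**Example 1.** Let $N=2$, $\mathcal A_i=[-1,1]$ and $r_i=f-a_i^2/2$, so that $\phi=f-(a_1^2+a_2^2)/2$. There are three states $0,+,-$, and the last two are absorbing. Put $f=a_2-\frac12$ at $+$ and $f=0$ elsewhere. State $0$ leads to $+$ with probability $(1+a_1)/2$, and otherwise to $-$.

Both absorbing states have dual value $0$, so the dual MDP prescribes $a_1=0$ at state $0$. But agent 1 earns $\frac12$ per step at $+$ and nothing at $-$. Her best response is $a_1=\min\{1,\gamma/(4(1-\gamma))\}$.

So the dual MDP can give the wrong policy at every discount factor. The next section shows that the three intended guarantees nevertheless hold up to a threshold, by a different algorithm.

## 4 Planning and the Critical Discount Factor

Let $\mathcal K$ be the closure of $\mathbb R\mathbf 1+\operatorname{conv}\bigcup_{R\in\mathcal L}R(\mathcal A)$. Subtracting a fixed vector from all rewards changes no incentives, so we assume that $0$ is in the relative interior of $\mathcal K$. The value vectors of every policy profile lie in
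$$\mathcal V_\gamma:=\mathcal K/(1-\gamma).$$

For a bounded measurable $v:\mathcal S\to\mathcal V_\gamma$, let $(Tv)(s)$ be the equilibrium payoff vector of the one-shot game
$$a\mapsto r(s,a)+\gamma\int v(s')\,P(ds'\mid s,a).\tag{1}$$
This equilibrium is unique (Lemma A). Define
$$\Lambda_n(\gamma)=\sup\frac{\|T^nv-T^nv'\|}{\|v-v'\|},\qquad \rho(\gamma)=\lim_{n\to\infty}\Lambda_n(\gamma)^{1/n}.$$
The supremum runs over all $\mathcal L$-games with discount factor $\gamma$ and all such $v\ne v'$. The numbers $\Lambda_n$ are finite and submultiplicative, so the limit exists and equals $\inf_n\Lambda_n^{1/n}$. The *critical discount factor* is
$$\gamma_c=\inf\{\gamma\in(0,1):\rho(\gamma)\ge1\},\qquad\inf\emptyset:=1.$$

We now state the main result.

**Theorem 1.** *For every library $\mathcal L$ we have $\gamma_c>0$, and $\gamma_c=1$ if and only if $\mathcal L$ is a team library. All constants below depend only on $\mathcal L$ and $\gamma$.*

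*(a) If $\gamma<\gamma_c$, then in every $\mathcal L$-game:*

1. *There is exactly one MPE, and it is pure.*
2. *For $\epsilon\in(0,\frac12)$, Algorithm 1 returns an $\epsilon$-MPE after $O(\log((1+\|r\|)/\epsilon))$ sweeps.*
3. *Changing the common reward by at most $\delta$ changes the equilibrium values by $O(\delta)$.*

*(b) If $\gamma_c<\gamma<1$, then there is $\epsilon>0$ such that:*

1. *Some $\mathcal L$-game with a compact metric state space, continuous rewards and weakly continuous transitions has no $\epsilon$-MPE.*
2. *Some finite $\mathcal L$-game has more than one MPE.*
3. *Finding an $\epsilon$-MPE of a finite $\mathcal L$-game is PPAD-hard. This holds with finitely many fixed stage games, bounded rewards, and rational coefficients for $f$ and $P$.*
4. *For every $m\ge1$ there are two $\mathcal L$-games with $O(m)$ states that differ only in their common rewards, by at most $2^{-m}$. Each has a unique MPE, and their equilibrium values differ by at least $\epsilon$.*

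> **Algorithm 1: Value iteration**
>
> **Input:** an $\mathcal L$-game and an accuracy $\epsilon$.
> 1. Set $v=0$.
> 2. At each state $s$, find the equilibrium $\pi(s)$ of (1) and its payoff $(Tv)(s)$.
> 3. If $\|Tv-v\|>(1-\gamma)\epsilon/2$, set $v=Tv$ and return to step 2.
>
> **Output:** $\pi$.

A sweep solves one stage game per state. Part (a) therefore gives a polynomial-time method for finite games, given a stage-game solver. Since any failure of (a) at $\gamma_0$ forces $\gamma_0\ge\gamma_c$, we also obtain a test for hardness.

**Corollary 1.** *If some $\mathcal L$-game with discount factor $\gamma_0$ has two MPE, then all of Theorem 1(b) holds for every $\gamma\in(\gamma_0,1)$.*

**Computing with Equilibria**

Part (b) follows from a stronger statement. Let $\mathcal H$ be a finite set of continuous maps $[-1,1]^2\to[-1,1]$. A *circuit* is a standard Borel set of wires, with a measurable rule assigning to each wire $\omega$ a gate $h_\omega\in\mathcal H$ and two input wires $\omega',\omega''$. Cycles are allowed.

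A *gadget* is a finite fragment of an $\mathcal L$-game, acyclic apart from absorbing states, with an initial lottery and some exits. Given a two-exit gadget for each gate, a circuit defines an $\mathcal L$-game. We take one copy of the appropriate gadget per wire and send its exits to the initial lotteries of its input wires. Write $[x]$ for the projection of $x\in\mathbb R$ onto $[-1,1]$.

**Theorem 2.** *Let $\gamma_c<\gamma<1$. For every such $\mathcal H$ and every $\eta\in(0,1)$ there are $\alpha,\epsilon>0$ and gadgets with rational coefficients that have the following property. Take any circuit and any $\epsilon$-MPE of its game. Let $V(\omega)$ be the value vector of the initial lottery of wire $\omega$, and put $x(\omega)=[V_1(\omega)/\alpha]$. Then*
$$|x(\omega)-h_\omega(x(\omega'),x(\omega''))|\le\eta\quad\text{for every wire }\omega.$$

The proof has three steps. First, one agent's response to her continuation value acts on the value vector as a shear. Products and mixtures of shears give all linear maps up to scale, and one nonlinearity then gives all continuous maps up to scale. Second, a tree that transmits perturbations without decay at discount $\gamma_0$ becomes an amplifier at any larger discount. Third, placing an amplifier before a weak gate restores the scale.

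## 5 Learning with Samples and with Entropy Bonuses

Below the threshold, errors made in successive sweeps do not accumulate. Hence the transitions need not be known.

**Proposition 2.** *Let $\gamma<\gamma_c$. Consider a finite $\mathcal L$-game with known rewards, $\|r\|\le1$, whose kernel can be sampled at any $(s,a)$. For $\epsilon,\delta\in(0,\frac12)$, an $\epsilon$-MPE can be found with probability at least $1-\delta$ from*
$$O\!\left(|\mathcal S|\,\epsilon^{-2}\log\tfrac1\epsilon\,\log\tfrac{|\mathcal S|}{\delta\epsilon}\right)$$
*samples. The constant depends only on $\mathcal L$ and $\gamma$.*

**Cooperative Agents with Individual Entropy Bonuses**

Suppose that agents with finitely many actions share a reward, and each adds $\tau$ times the entropy of its own policy. The MPE are then the fixed points of independent soft best responses. They are also the equilibria of dynamic discrete choice games with a common payoff and private logit shocks (cf. Aguirregabiria and Mira, 2007).

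Library (c) describes the *additive* case, in which the shared reward and the transition law are sums of terms that each involve one agent's action. This includes games in which a single agent controls each state.

**Theorem 3.**

*(a) The critical discount factor of library (c) does not depend on $\tau$. For all $N,q\ge2$ it satisfies*
$$\tfrac12\ln(q-1)\le 1/\gamma_c\le\tfrac12\ln q+4,\qquad\gamma_c<0.87.$$
*For $q=2$ we also have $\gamma_c>0.47$.*

*(b) Allow non-additive shared rewards. For every $\gamma\in(0,1)$ and $\tau>0$ there is $\epsilon>0$ such that finding an $\epsilon$-MPE is PPAD-hard. This holds with two agents, two actions each, and shared rewards bounded by a constant depending only on $\gamma$ and $\tau$.*

Without the bonuses these games are ordinary MDPs. The hardness is caused by each agent counting its own future entropy and not that of the others. Crediting every agent with the sum of all entropies turns the libraries used in Theorem 3 into team libraries, for which $\gamma_c=1$.

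## 6 Conclusion

For libraries of concave stage games with affine transitions, one threshold governs the existence, uniqueness, stability and complexity of stationary equilibria. In this setting a strongly concave stage potential makes the threshold positive, but only a team structure moves it to $1$.

Several questions remain. We have not determined the behaviour at $\gamma=\gamma_c$, and we have bounds rather than a closed form for the entropy threshold. Our non-existence example has singular transitions. The negative results pass to any larger class of games, but the positive results use the affine form of the transitions.

---

# Supplementary Material

Sec. A fixes notation and lists the operations on gadgets. Sec. B.1 proves the auxiliary lemmas, and Sec. B.2 proves the results of the main text.

## A Notation and Gadgets

Let $E$ be the linear span of $\mathcal K$. Balls and interiors are taken in $E$. We have $\mathbf 1\in E$, and $\dim E=1$ exactly for team libraries. We write $\mathcal V=\mathcal V_\gamma$.

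The set $\mathcal K$ is invariant under adding multiples of $\mathbf 1$, is bounded modulo $\mathbb R\mathbf 1$, and has $0$ in its interior. So we can fix $\vartheta\in(0,\frac12]$ and a closed ball $B$ about $0$ with
$$-2\vartheta\,\mathcal V\subset\operatorname{int}\mathcal V,\qquad 4B\subset\operatorname{int}\mathcal V.\tag{2}$$

A *gadget with $k$ exits* has a finite ordered set of states, with rewards as in Definition 2, and an initial lottery on its states and exits. Each state is either absorbing or has an affine transition law on the later states and the exits.

Assign values $x_1,\dots,x_k\in E$ to the exits. By Lemma A below, backward induction gives a unique equilibrium. The value $G(x_1,\dots,x_k)\in E$ of the initial lottery defines a locally Lipschitz map, which we call the *gadget map*.

Let $\mathcal C_k$ be the set of maps $E^k\to E$ that are locally uniform limits of gadget maps with rewards bounded by a common constant. We call such a constant a *reward bound* for the limit. We use four facts.

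**(G1) Mixing and composing.** The classes $\mathcal C_k$ contain the coordinate projections. They are closed under convex combinations, by mixing initial lotteries. They are closed under composition, by sending exits to initial lotteries. These operations preserve a common reward bound $M$. Each $G\in\mathcal C_k$ maps $\mathcal V^k$ into $\mathcal V$, and
$$|G(x_1,\dots,x_k)|\le M/(1-\gamma)+\max_l|x_l|.\tag{3}$$

**(G2) Constants.** Every constant in $\operatorname{int}\mathcal V$ is a gadget map, and the constants in a compact subset of $\operatorname{int}\mathcal V$ have a common reward bound.

To see this, note that every interior action profile $a$ equals $a_R(y)$ for some $y$: take $-y_i$ to be a supergradient of $R_i(\cdot,a_{-i})$ at $a_i$. So absorbing states realise all values $(R(a)+\beta\mathbf 1)/(1-\gamma)$ with $a$ interior and $\beta\in\mathbb R$. Their convex hull is dense in $\mathcal V$, hence contains its interior. A compact subset of the interior lies in the hull of finitely many of them.

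**(G3) Delay.** The map $x\mapsto\gamma x$ is the map of a gadget whose initial lottery puts no mass on the exit. Take the gadget for the constant $0$ and send each of its absorbing states to the exit instead.

**(G4) Smoothing.** Let $G\in\mathcal C_1$ and let $\psi$ be a smooth probability density supported in $2B$. Then
$$G_\psi(x):=\int G(x/2+u)\,\psi(u)\,du$$
is smooth. It belongs to $\mathcal C_1$ by (G1), (G2) and approximation by finite averages. By (2), $\vartheta(G_\psi-G_\psi(0))$ is a mixture of $G_\psi$ and an interior constant, so it also belongs to $\mathcal C_1$.

Finally, put
$$\mathcal M=\{DG(0):G\in\mathcal C_1\text{ smooth},\ G(0)=0\}\subset\operatorname{End}(E).$$
This set is convex, contains $0$ and is closed under products.

## B Proof of Theoretical Results

### B.1 Auxiliary Results

**Lemma A.** *For $R\in\mathcal L$ and affine $Q:\mathcal A\to\mathbb R^N$, the game $R+Q$ has exactly one equilibrium, even among mixed profiles. Its payoff satisfies*
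$$|\mathrm{Eq}_R(Q)-\mathrm{Eq}_R(Q')|\le C\big(1+\max_{i,j}\|Q_i-Q_j\|\big)\|Q-Q'\|.$$
*Consequently $\Lambda_1(\gamma)\le C'\gamma/(1-\gamma)$. The constants depend only on $\mathcal L$.*

*Proof.* Strict concavity makes every best response pure. Put $y=(\nabla_{a_j}Q_j)_j$. The games $R+Q$ and $R+\langle y,\cdot\rangle\mathbf 1$ have the same best responses, so the unique equilibrium is $a=a_R(y)$. Extending $Q$ affinely to $\mathbb R^d$, we get
$$\mathrm{Eq}_R(Q)_i=U_R(y)_i+Q_i(0)+\sum_j\langle\nabla_{a_j}(Q_i-Q_j),a_j\rangle.$$
As $\mathcal A$ has nonempty interior, the coefficients of an affine function are bounded by a constant times its norm on $\mathcal A$. The estimate now follows from Definition 1.

In (1), the common reward cancels from $Q_i-Q_j$, so $\|Q_i-Q_j\|\le\gamma L/(1-\gamma)$. Also $\|Q-Q'\|\le\gamma\|v-v'\|$. ∎

The equilibrium of (1) is single-valued and has a Borel graph, so it is a Borel function of $s$. Thus $T$ preserves the complete space of bounded measurable maps $\mathcal S\to\mathcal V$.

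**Lemma B.** *Fix an $\mathcal L$-game, a state $s$, an integer $n$ and bounded measurable $v,v':\mathcal S\to\mathcal V$. There is a finite tree of depth $n$, with nodes labelled by states, such that:*

- *each inner node has the reward of its label and an affine transition law on its children;*
- *backward induction from the leaf values given by $v$ yields $T^nv(s)$ at the root, and likewise for $v'$.*

*Proof.* By induction, it suffices to replace $P(\cdot\mid s,a)$ by a finitely supported affine law under which two given bounded maps $g,g'$ have the same integrals for every $a$.

Let $\mu=P(\cdot\mid s,a^0)$ with $a^0$ interior. Each $P(\cdot\mid s,a)$ is at most a constant times $\mu$, since $a^0$ is a proper convex combination of $a$ and another point of $\mathcal A$. Interpolating the densities at $d+1$ affinely independent actions gives a bounded density $p(s',a)$ that is affine in $a$. For $s'$ in a set of full $\mu$-measure, it is nonnegative on $\mathcal A$.

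The mean of a bounded finite-dimensional random vector is a finite convex combination of its values on any set of full measure. Apply this to the coefficients of $p(s',\cdot)$, $p(s',\cdot)g(s')$ and $p(s',\cdot)g'(s')$. If the resulting points and weights are $s_l$ and $\lambda_l$, the required law gives $s_l$ probability $\lambda_lp(s_l,a)$. ∎

A *switch for agent $j$* consists of $R\in\mathcal L$, a vector $y\in\mathbb R^d$ and a vector $\ell\in\mathbb R^d$ supported on agent $j$'s coordinates. Write $a(t)=a_R(y+t\ell)$ and
$$g(t)=\langle\ell,a(t)-a(0)\rangle,\qquad u(t)=R(a(t))+\langle y,a(t)\rangle\mathbf 1.$$
We require that $g$ and $u$ be differentiable at $0$, that $\sigma:=g'(0)>0$, and that $p(a):=\frac12+\langle\ell,a-a(0)\rangle$ lie in $[0,1]$ on $\mathcal A$.

The switch defines a one-state gadget with reward $R+\langle y,\cdot\rangle\mathbf 1$. It moves to exit $+$ with probability $p(a)$, and otherwise to exit $-$.

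**Lemma C.** *Every agent $j$ has a switch. Its gadget map $\Psi(x^+,x^-)$ is differentiable wherever $z:=x^+-x^-$ has $z_j=0$. At such points,*
$$\Psi=\tfrac\gamma2(x^++x^-)+u(0),\qquad \frac{\partial\Psi}{\partial x^\pm}=\gamma\big(\tfrac12I\pm w\,e_j^\top\big),\qquad w:=u'(0)+\gamma\sigma z.\tag{4}$$

*Proof.* Take any $R\in\mathcal L$ and any $\ell\ne0$ on agent $j$'s coordinates such that $\langle\ell,\cdot\rangle$ varies by at most $\frac12$ on $\mathcal A$. By agent $j$'s optimality, the Lipschitz function $t\mapsto\langle\ell,a_R(t\ell)\rangle$ tends to the maximum of $\langle\ell,\cdot\rangle$ as $t\to\infty$ and to the minimum as $t\to-\infty$. So it has positive derivative at some $t_0$ where $t\mapsto U_R(t\ell)$ is also differentiable. Take $y=t_0\ell$. Then $u(t)=U_R(y+t\ell)-t\langle\ell,a(t)\rangle\mathbf 1$ is differentiable at $0$.

For any switch, the equilibrium action is $a(\gamma z_j)$. Hence
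$$\Psi=\tfrac\gamma2(x^++x^-)+u(\gamma z_j)+\gamma\,g(\gamma z_j)\,z.$$
Since $g(0)=0$, this gives (4). ∎

**Lemma D.** *Take switches for two agents $j\ne k$, marked by superscripts, and let $\theta\in(0,1)$. Suppose $z^j,z^k\in E$ satisfy $z^j_j=z^k_k=0$ and*
$$\pm z^j/2-\theta u^k(0),\quad \pm z^k/2-\theta u^j(0)\ \in\ (1-\theta)\operatorname{int}\mathcal V.$$
*Then, with $w^j,w^k$ as in (4), we have $\rho(\gamma)\ge2\gamma\theta\,|w^j_kw^k_j|^{1/2}$.*

*Proof.* Build a binary tree of depth $n$ whose levels alternate between the two switches. Each branch leads to the next level with probability $\theta$, and otherwise to a constant gadget. By the hypothesis and (G2), we can choose the constants so that a $j$-switch sees exit values $\pm z^j/2$ when its children have value $u^k(0)$. It then has value $u^j(0)$. The same holds with $j$ and $k$ exchanged.

Give the absorbing states their true values. Give each leaf the value $u^j(0)$ or $u^k(0)$ appropriate to its level, plus $t\mathbf 1$ times the product of the signs on its path. These values lie in $\mathcal V$.

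At $t=0$, sibling nodes have opposite derivatives in $t$. By (4), a $j$-level therefore multiplies the derivative by $2\gamma\theta\,w^je_j^\top$, and similarly for $k$. Thus $\Lambda_n\ge c\,(2\gamma\theta)^n|w^j_kw^k_j|^{n/2}$, where $c>0$ does not depend on $n$. ∎

The next lemma holds at every discount factor.

**Lemma E.** *Suppose $\mathcal L$ is not a team library.*

*(i) For every continuous $h:E^k\to\mathbb R$, the map $h\mathbf 1$ is a locally uniform limit of maps $tG$ with $t>0$ and $G\in\mathcal C_k$.*

*(ii) $\mathcal M$ is a neighbourhood of $0$ in $\operatorname{End}(E)$.*

*Proof.* Let $\mathcal W_k$ be the closure of $\{tG:t>0,\ G\in\mathcal C_k\}$ under locally uniform convergence. It is a convex cone that contains all constants in $E$. If $p\in\mathcal W_1$ and $G\in\mathcal C_k$, then $p\circ G\in\mathcal W_k$ by (G1). If $p$ is also homogeneous of degree $m\ge1$, then $p\circ(tG)=t^m\,p\circ G$. Therefore
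$$p\circ\mathcal W_k\subset\mathcal W_k\quad\text{for every homogeneous }p\in\mathcal W_1.\tag{5}$$

*Step 1: linear maps.* Take a switch for agent $j$ and a vector $z\in B$ with $z_j=0$. For small $t>0$, the map
$$x\mapsto t^{-1}\big(\Psi(z+tx,0)-\Psi(z,0)\big)$$
lies in $\mathcal W_1$. Letting $t\to0$ shows that $\frac12I+(u'(0)+\gamma\sigma z)e_j^\top\in\mathcal W_1$. Differentiating in the second argument at $(0,0)$ shows that $\frac12I-u'(0)e_j^\top\in\mathcal W_1$.

Their sum is $I+\gamma\sigma ze_j^\top$, whose $m$-th power is $I+m\gamma\sigma ze_j^\top$. By (5), $\mathcal W_1$ contains every shear $I+ze_j^\top$ with $z\in E$ and $z_j=0$.

Choose a basis of the dual of $E$ from among the functionals $e_j^\top$. In the corresponding coordinates, our shears include all elementary shear matrices. These generate $SL(E)$, so $SL(E)\subset\mathcal W_1$.

Since $\dim E\ge2$, the signed permutation matrices of determinant one sum to zero. One of them is $I$, so $-I\in\mathcal W_1$. By (5), each $\mathcal W_k$ is a vector space. Hence $\mathcal W_1$ contains the off-diagonal matrix units and their products, and so all of $\operatorname{End}(E)$.

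*Step 2: squares.* By (4), $G(x)=\Psi(x,0)$ has different derivatives at $0$ and at any nonzero $z\in B$ with $z_j=0$. So $G$ is not affine on the interior of $2B$, and some $G_\psi$ has a nonzero Hessian at $0$. Its quadratic Taylor term is
$$\lim_{t\downarrow0}t^{-2}\big(G_\psi(tx)-G_\psi(0)-t\,DG_\psi(0)x\big),$$
which lies in $\mathcal W_1$. Composing on both sides with linear maps and using (5), we find that $x\mapsto(e_1^\top x)^2\mathbf 1$ lies in $\mathcal W_1$.

*Step 3: proof of (i).* The set $\{h:h\mathbf 1\in\mathcal W_k\}$ is a closed vector space containing the constants and the linear functionals. By Step 2 and (5) it is closed under squaring, hence under products. The Weierstrass approximation theorem gives (i).

*Step 4: proof of (ii).* By Step 1, any linear map $A$ is a limit of maps $t_mG_m$ with $G_m\in\mathcal C_1$. For a fixed $\psi$ we then have $t_mD(G_m)_\psi(0)\to A/2$. By (G4), the convex cone generated by $\mathcal M$ is dense in $\operatorname{End}(E)$, and so equals it. A convex set that contains $0$ and generates the whole finite-dimensional space as a cone is a neighbourhood of $0$. ∎

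**Lemma F.** *If $\gamma_c<\gamma<1$, then $\mathcal L$ is not a team library and $\mathcal M=\operatorname{End}(E)$.*

*Proof.* Choose $\gamma_0<\gamma$ with $\rho(\gamma_0)\ge1$. Then $\Lambda_n(\gamma_0)\ge1$ for all $n$.

For a team library, all agents have the same payoff in (1), and the unique equilibrium maximises it. Then $T$ is a Bellman operator and $\rho(\gamma_0)\le\gamma_0<1$. So $\mathcal L$ is not a team library, and Lemma E applies.

*Step 1: a tree without decay.* Fix $n$. At discount $\gamma_0$, choose a game, a state $s$ and maps $v\neq v'$ with $|T^nv(s)-T^nv'(s)|\ge\frac12\|v-v'\|$. Take the tree from Lemma B. Move its leaf values linearly from $v$ to $v'$ as $t$ runs through $[0,\|v-v'\|]$.

The value $X_\nu(t)\in\mathcal V_{\gamma_0}$ of each node $\nu$ is Lipschitz in $t$. So at some interior time, which we relabel $0$, all the $X_\nu$ are differentiable and
$$|X'_{\rm root}(0)|\ge\tfrac13,\qquad |X'_l(0)|\le1\ \text{ for each leaf }l.$$

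*Step 2: gaining a factor at each level.* Choose $\kappa>1$, independently of $n$, so close to $1$ that
$$\theta:=\frac{\kappa\gamma_0}{\gamma}<1,\qquad b:=\frac{(\kappa-1)\gamma_0}{\gamma(1-\theta)}\le2\vartheta.$$
Play the tree at discount $\gamma$, and replace each edge into a node $\nu$ by a lottery. With probability $\theta$ it enters $\nu$. Otherwise it enters a gadget for the constant $-bX_\nu(0)$, which exists by (2) and (G2). If $\nu$ now has value $Y_\nu$, the discounted value of this edge is
$$\gamma\big(\theta Y_\nu-(1-\theta)bX_\nu(0)\big)=\gamma_0\big(X_\nu(0)+\kappa(Y_\nu-X_\nu(0))\big).\tag{6}$$

We connect the leaves to a common exit as follows. Fix $\theta'\in(\frac{1-\gamma}{1-\gamma_0},1)$, so that $X_l(0)/\theta'\in\operatorname{int}\mathcal V$. By Lemma E(ii), there are smooth $G_l\in\mathcal C_1$ with $G_l(0)=0$ and
$$(1-\theta')DG_l(0)=c\,X_l'(0)e_1^\top,$$
where $c>0$ depends on neither $l$ nor $n$. Replace leaf $l$ by the map
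$$Y_l(x)=X_l(0)+(1-\theta')G_l(x).$$
This is a mixture of an interior constant and $G_l$, so it lies in $\mathcal C_1$. By (G1), the value $Y_\nu(x)$ of every node then lies in $\mathcal C_1$.

We claim that a node $m$ levels above the leaves satisfies
$$Y_\nu(t\mathbf 1)=X_\nu(c\kappa^mt)+o(t).$$
This is clear for $m=0$. If it holds at height $m-1$, then (6) equals $\gamma_0X_\nu(c\kappa^mt)+o(t)$ for each node $\nu$ at that height. The parent therefore faces its original one-shot game at time $c\kappa^mt$, up to an affine error of size $o(t)$. Lemma A gives the claim at height $m$.

It follows that $Y_{\rm root}\in\mathcal C_1$ has Lipschitz constant at least $c\kappa^n/3$ on $B$.

*Step 3: all linear maps.* Suppose $\mathcal M$ were bounded. By (G4), the derivatives $DG_\psi(0)$ would be bounded uniformly in $G\in\mathcal C_1$ and $\psi$. Taking $\psi$ to be translates of narrow mollifiers, all $G\in\mathcal C_1$ would have a common Lipschitz constant on $B$. This contradicts Step 2 for large $n$.

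So $\mathcal M$ is unbounded. It also contains all sufficiently small matrices. Multiplying a large element on both sides by small rank-one matrices produces any prescribed rank-one matrix. Every matrix is a convex combination of matrices of rank at most one, so $\mathcal M=\operatorname{End}(E)$. ∎

### B.2 Proof of Main Results

**Proof of Theorem 2.** Put $\eta'=\eta/4$. For $h\in\mathcal H$ and $x,x'\in E$, let $\hat h(x,x')=h([e_1^\top x],[e_1^\top x'])$. These functions are uniformly continuous.

*Step 1: an amplifier.* By Lemma F there is a smooth $Z\in\mathcal C_1$ with $Z(0)=0$ and $DZ(0)=2I$. Let $M_Z$ be a reward bound for it. For all small $x$ and all $n$,
$$|Z^n(2^{-n}x)-x|\le C|x|^2.\tag{7}$$
Indeed, put $x^{(m)}=2^{n-m}Z^m(2^{-n}x)$ for $0\le m\le n$. Taylor's theorem gives $|x^{(m+1)}-x^{(m)}|\le C_02^{m-n}|x^{(m)}|^2$. By induction $|x^{(m)}|\le2|x|$ when $|x|$ is small, and summing gives (7).

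Choose $\delta>0$ so small that (7) holds for $|x|\le2\delta$, and that errors of size $4C\delta$ in the arguments change each $\hat h$ by at most $\eta'$.

*Step 2: the gates.* By Lemma E(i), for each $h$ there are $G\in\mathcal C_2$ and $t>0$ such that
$$|tG(y,y')-\hat h(y/\delta,y'/\delta)\mathbf 1|\le\eta'\quad\text{whenever }|y|,|y'|\le1+M_Z/(1-\gamma).$$
Put $\alpha=2^{-n}\delta$ and
$$\Gamma(x,x')=\alpha t\,G(Z^n(x),Z^n(x')).$$
For large $n$ we have $\alpha t\le\gamma$. Then $\Gamma\in\mathcal C_2$, by mixing with the constant $0$ and applying (G3). It has a reward bound $M$ that does not depend on $n$. Put $D=(M+1)/(1-\gamma)$.

Fix $n$ so large that $\alpha\le\frac12$ and the following hold for all $h\in\mathcal H$:

1. If $|x|,|x'|\le D$, then $|\Gamma(x,x')|\le\frac12$.
2. If $|x|,|x'|\le1$, then $|\Gamma(x,x')|\le(1+\eta')\alpha$.
3. If $|x|,|x'|\le2\alpha$, then $|\Gamma(x,x')-\alpha\hat h(x/\alpha,x'/\alpha)\mathbf 1|\le2\eta'\alpha$.

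Property 1 follows from (3), since $\alpha\to0$. Property 2 holds because (3) keeps $Z^n(x)$ and $Z^n(x')$ in the region where $tG$ is accurate. Property 3 holds because (7) gives $|Z^n(x)/\delta-x/\alpha|\le4C\delta$.

Choose an actual gadget, with rewards bounded by $M+1$, whose map $\Gamma_h$ is within $\eta'\alpha$ of $\Gamma$ for $|x|,|x'|\le D$. Because we used (G3), its initial lottery can be taken to put no mass on the exits. Its coefficients can also be taken rational. Indeed, gadget maps depend continuously on their coefficients, and each transition law can be made strictly positive on its permitted successors before rounding. In particular,
$$|\Gamma_h(x,x')-\alpha\hat h(x/\alpha,x'/\alpha)\mathbf 1|\le\eta\alpha\qquad\text{for }|x|,|x'|\le2\alpha.\tag{8}$$

*Step 3: approximate equilibria.* In the game of any circuit, all value vectors lie in $E$ and have norm at most $D$. In an $\epsilon$-MPE, no one-step deviation gains more than $\epsilon$. We claim that if $\epsilon$ is small enough, depending only on the gadgets, then
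$$|V(\omega)-\Gamma_{h_\omega}(V(\omega'),V(\omega''))|\le\eta'\alpha\quad\text{for all }\omega.$$

Otherwise there is a sequence of violations in one fixed gadget with $\epsilon\to0$. Pass to a subsequence along which the exit values, the state values and the mixed actions converge, the last weakly. The limit is an exact equilibrium of the gadget whose value differs from $\Gamma_h$. This contradicts the uniqueness of backward induction.

We now apply the three properties in turn, each time to all wires. Property 1 gives $|V(\omega)|\le1$. Property 2 then gives $|V(\omega)|\le(1+3\eta')\alpha\le2\alpha$. Property 3 finally gives
$$|V(\omega)-\alpha\,h_\omega(x(\omega'),x(\omega''))\mathbf 1|\le4\eta'\alpha=\eta\alpha.$$
Taking first coordinates and projecting onto $[-1,1]$ completes the proof. ∎

**Proof of Theorem 1.**

*Position of $\gamma_c$.* Lemma A gives $\gamma_c>0$. For a team library we saw in Lemma F that $\rho(\gamma)\le\gamma$, so $\gamma_c=1$.

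Otherwise, choose agents $j,k$ and a small $z\in E$ with $z_j\ne z_k$ and $\pm z\in\operatorname{int}\mathcal K$. Fix switches for $j$ and $k$; these do not depend on $\gamma$. Take $\theta=\frac12$ and
$$z^j=\frac{z-z_j\mathbf 1}{1-\gamma},\qquad z^k=\frac{z-z_k\mathbf 1}{1-\gamma}.$$
The hypothesis of Lemma D holds for $\gamma$ near $1$. Both $|w^j_k|$ and $|w^k_j|$ tend to infinity as $\gamma\to1$. Hence $\gamma_c<1$.

*Part (a).* As $\rho(\gamma)<1$, there are $C$ and $\lambda<1$ with $\Lambda_n\le C\lambda^n$. So $T$ has a unique fixed point $v^*$.

We use a standard estimate. Suppose that, with continuation $v$, the payoff of a profile $\pi$ in (1) is within $\delta$ of $v(s)$ at every state, and no deviation gives agent $i$ more than $v_i(s)+\delta$. Summing these inequalities along a play shows that $\pi$ is a $2\delta/(1-\gamma)$-MPE.

With $\delta=0$, this shows that the stage equilibria at $v^*$ form a pure MPE. Conversely, one-step deviations show that any MPE plays the equilibrium of (1) for its own value function. That function is then a fixed point of $T$. This proves (a1).

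Since $\|T^{n+1}0-T^n0\|\le C\lambda^n\|r\|$, the same estimate proves (a2).

Finally, suppose that $\mathcal V$-valued maps $v_m$ satisfy $\|v_{m+1}-Tv_m\|\le\delta$. Telescoping the terms $T^{n-m}v_m$ gives
$$\|v_n-v^*\|\le C\lambda^n\|v_0-v^*\|+C\delta/(1-\lambda).\tag{9}$$
By Lemma A, changing $f$ by $\delta$ changes $T$ by $O(\delta)$. Taking every $v_m$ to be the equilibrium value of the changed game proves (a3).

*Part (b).* We apply Theorem 2 with $\eta=\frac18$ to the gates
$$[-2\max(x,x')],\qquad \pm h_+,\quad\pm h_-,\qquad [2x],\qquad [2-4|x|],$$
where $h_\pm(x)=[4x\pm1]$. We decrease $\epsilon$ so that $\epsilon\le\alpha$. Call a number *high* if it is at least $\frac34$ and *low* if it is at most $-\frac34$.

Both $h_+$ and $h_-$ send high numbers to $1$ and low numbers to $-1$. For every $x$, at least one of $h_+(x)$ and $h_-(x)$ lies in $\{-1,1\}$.

*(b1).* Let the wires be the sequences $\omega=(s_m,t_m)_{m\ge0}$ with $s_m,t_m\in\{\pm1\}$. Wire $\omega$ has gate $s_0h_{t_0}$, and its input is the shifted sequence $\omega'$. The resulting game has a compact metric state space and continuous data.

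Suppose it has an $\epsilon$-MPE. Let $\chi(\omega)$ be $1$ if $x(\omega)$ is high, $-1$ if it is low, and $0$ otherwise. This function is measurable. Draw $\omega$ from the uniform product measure.

If $\chi(\omega')\ne0$, then $\chi(\omega)=s_0\chi(\omega')$. If $\chi(\omega')=0$, then at least one value of $t_0$ gives $\chi(\omega)\ne0$. The shift preserves the measure, so $\Pr(\chi=0)\le\frac12\Pr(\chi=0)$. Thus $|\chi|=1$ almost surely.

It follows that, almost surely, $\chi(\omega)=s_0\cdots s_m\,\chi(\omega^{(m+1)})$, where $\omega^{(m+1)}$ is the $(m+1)$-fold shift. Averaging over $s_m$ shows that $\chi$ has conditional mean zero given the first $m$ coordinates. This holds for every $m$, so $\chi=0$ almost surely. This is a contradiction.

*(b2).* Let one wire with gate $[2x]$ be its own input. By (8), the map $x\mapsto\Gamma_h(x,x)$ sends each of the balls of radius $\alpha/4$ about $\pm\alpha\mathbf 1$ into itself. Brouwer's theorem gives a fixed point in each. Backward induction extends them to two distinct fixed points of $T$, and so to two MPE.

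*(b3).* An instance of Pure-Circuit has finitely many nodes, each the output of exactly one gate. One must assign $0$, $1$ or $\bot$ to the nodes subject to two rules.

- A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

This problem is PPAD-complete (Deligkas et al., 2022).

Use $[-2\max(x,x')]$ for NOR, and $h_+,h_-$ for the two outputs of PURIFY. The gadgets are fixed, so the game has linear size. Given an $\epsilon$-MPE, we can compute each $x(\omega)$ to within $\frac1{40}$ in polynomial time. A constant horizon and fixed approximations of the finitely many stage games suffice.

The gates are $4$-Lipschitz, so the computed numbers satisfy every gate to within $\frac18+\frac5{40}=\frac14$. Reading high as $1$, low as $0$ and the rest as $\bot$ solves the instance.

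*(b4).* Take the gadget for the constant $0$ and add the common reward $(1-\gamma)\alpha\beta$ to its states, where $\beta\in[-1,1]$. Its value becomes $\alpha\beta\mathbf 1$. Feed it into a chain of $m$ gates $[2-4|x|]$. This game has a unique MPE, by backward induction.

Let $\xi_l(\beta)$ be agent 1's value at the $l$-th wire divided by $\alpha$, with $\xi_0(\beta)=\beta$. These functions are continuous, and (8) applies at every link. Call an interval a *crossing* of $\xi_l$ if $\xi_l$ is high at one end and low at the other.

On a crossing of $\xi_l$, the function $\xi_{l+1}$ is low at both ends and high at an interior zero of $\xi_l$. So each crossing of $\xi_l$ splits into two crossings of $\xi_{l+1}$. Hence $\xi_m$ has a crossing of length at most $2^{1-m}$. At its endpoints, the common rewards differ by at most $2^{-m}$ and the values differ by at least $\frac32\alpha$. ∎

**Proof of Proposition 1.**

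(a) The first-order conditions for an equilibrium are those for maximising $\phi+\langle y,\cdot\rangle$. So the equilibrium is unique, and it is $1/\mu$-Lipschitz in $y$ in the Euclidean norm. The maximum value $W(y)$ is Lipschitz with a constant depending only on $\mathcal A$, and $U_R=W\mathbf 1+F\circ a_R$. The differences $R_i-R_j=F_i-F_j$ are bounded. If they are all constant, then each $F_i$ is independent of every agent's action, and hence constant.

(b) Equilibria solve a strongly monotone variational inequality. So $a_R(y)$ is unique and $1/\mu$-Lipschitz in the Euclidean norm. With $a=a_R(y)$, we have
$$\langle y_j,a_j\rangle=\max_{a_j'}\big(R_j(a_j',a_{-j})+\langle y_j,a_j'\rangle\big)-R_j(a).$$
The right side is uniformly Lipschitz in $y$, and therefore so is $U_R$.

(c) Take $\tau=1$. The equilibrium is $a_j=\operatorname{softmax}(y_j)$. With $W$ as in (a) for $\phi=\sum_jH(a_j)$, we have $U_R(y)_i=W(y)-\sum_{j\ne i}H(a_j)$. The derivative of $H(a_j)$ in the direction $\dot y_j$ is $-\operatorname{Cov}_{a_j}(\dot y_j,\ln a_j)$. It therefore suffices to bound
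$$m_q:=\sup_p\ \mathbb E|Y-\mathbb EY|,\qquad Y=-\ln p(\iota),\quad \iota\sim p,$$
where $p$ ranges over distributions on $q$ points.

The variable $\min(Y,\ln q)$ has mean absolute deviation at most $\frac12\ln q$. The variable $(Y-\ln q)_+$ has mean at most $1/e$, because $t\ln(1/(qt))\le1/(qe)$. Thus
$$m_q\le\tfrac12\ln q+2/e.\tag{10}$$
∎

**Proof of Proposition 2.** Start from $v_0=0$ and run $n=O(\log(1/\epsilon))$ sweeps. In each sweep and at each state, draw fresh samples at $d+1$ fixed affinely independent actions. Replace the integral in (1) by the affine interpolant of the empirical means. Solve that one-shot game and project its payoff to a nearest point of $\mathcal V$, which at most doubles the error.

Fix a small constant $c>0$. As long as the iterates are bounded by a constant, Hoeffding's inequality and Lemma A show that $O(\epsilon^{-2}\log(|\mathcal S|n/\delta))$ samples per action make the errors of a sweep at most $c\epsilon$, with probability at least $1-\delta/n$. On these events, (9) keeps the iterates bounded and puts the last two within $O(c\epsilon)$ of $v^*$.

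The equilibrium actions from the last sweep then satisfy the estimate in the proof of Theorem 1(a), with error $O(c\epsilon)$. For small $c$ they form an $\epsilon$-MPE. ∎

**Proof of Theorem 3.** Rescaling all rewards shows that $\rho$ does not depend on $\tau$, so take $\tau=1$. Then $E=\mathbb R^N$ and
$$\mathcal V=\{v:\ |v_i-v_j|\le(\ln q)/(1-\gamma)\text{ for all }i,j\}.$$

*(a), lower bounds on $\gamma_c$.* Fix a state. Let $\delta_j$ be the largest total variation distance between transition laws that differ only in agent $j$'s action. Let the signed measure $\Delta_j$ be a difference attaining it.

Let $\bar P$ be the law when each agent mixes equally between her two corresponding actions. By additivity, $\bar P+\frac12\sum_j\pm\Delta_j\ge0$ for every choice of signs. Thus $\frac12\sum_j|\Delta_j|\le\bar P$, which gives $\sum_j\delta_j\le1$.

Differentiate $Tv$ in a direction $\dot v$ with $\|\dot v\|\le1$. Agent $i$'s own response contributes nothing to her payoff, by optimality. As a function of agent $j$'s pure action, $j$'s common reward plus discounted continuation equals $\ln a_j$ up to a constant. Therefore
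$$\frac{d}{dt}(Tv)_i=\gamma P\dot v_i+\sum_{j\ne i}\operatorname{Cov}_{a_j}\!\big(\gamma P\dot v_j,\ \ln a_j+\gamma P(v_i-v_j)\big).$$
Inside each covariance, $P$ is viewed as a function of agent $j$'s pure action.

Now $|\operatorname{Cov}(X,Y)|\le\frac12(\max X-\min X)\,\mathbb E|Y-\mathbb EY|$, and $\gamma P\dot v_j$ varies by at most $2\gamma\delta_j$. As $\mathcal V$ is convex, we obtain
$$\rho(\gamma)\le\Lambda_1(\gamma)\le\gamma\Big(1+m_q+\frac{\gamma\ln q}{1-\gamma}\Big).$$
The right side increases with $\gamma$. At $\gamma=1/(\frac12\ln q+4)$ the last fraction is below $2$, so by (10) the right side is below $1$.

For $q=2$ we have $m_2=\sup_{x\ge0}x/(1+\cosh x)\le\frac12$. The right side is then below $0.995$ at $\gamma=0.47$.

*(a), upper bounds on $\gamma_c$.* Let $y$ give the bonus $\ln(q-1)$ to each agent's first action, so that this action has probability $\frac12$. Let $\langle\ell,a\rangle$ be the probability of agent $j$'s first action. This is a switch with
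$$\sigma=\tfrac14,\qquad u(0)\in\mathbb R\mathbf 1,\qquad u_k'(0)=\tfrac14\ln(q-1)\quad(k\ne j).$$
Lemma D applies with $z^j=\zeta e_k$ and $z^k=\zeta e_j$ whenever $0\le\zeta<2(1-\theta)(\ln q)/(1-\gamma)$. Hence, for all $\theta\in(0,1)$,
$$\rho(\gamma)\ge\gamma\theta\Big(\tfrac12\ln(q-1)+\frac{\gamma(1-\theta)\ln q}{1-\gamma}\Big).$$
Letting $\theta\to1$ gives $1/\gamma_c\ge\frac12\ln(q-1)$. Taking $\theta=\frac12$ gives $\rho(\gamma)\ge\gamma^2\ln2/(4(1-\gamma))$. This continuous bound exceeds $1.008$ at $\gamma=0.87$, so $\gamma_c<0.87$.

*(b).* Let $N=q=2$, and identify a mixed action with $a_i\in[0,1]$. For $0<J<4$ consider
$$R_i(a)=H(a_i)+J(a_1-\tfrac12)(a_2-\tfrac12).$$
The second term is the expectation of a shared reward $\pm J/4$, according to whether the actions match.

The potential $H(a_1)+H(a_2)+J(a_1-\frac12)(a_2-\frac12)$ is $(4-J)$-strongly concave, and equilibria are interior. So $a_R(y)$ is unique and Lipschitz. Each $a_j$ is the logistic function of $y_j+J(a_{-j}-\frac12)$, so $H(a_j)$ is Lipschitz in $y$ by (10). As in Proposition 1, $\{R\}$ is a library.

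At $y=0$, with $\langle\ell,a\rangle=a_j$, we get a switch with $u(0)\in\mathbb R\mathbf 1$, $u'(0)=0$ and $\sigma=4/(16-J^2)$. Lemma D with $\theta=\frac12$ gives, for every $\gamma_0\in(0,1)$,
$$\rho(\gamma_0)\ge\frac{4\gamma_0^2\ln2}{(16-J^2)(1-\gamma_0)}.$$
Given $\gamma$, choose $J$ so close to $4$ that this exceeds $1$ at $\gamma_0=\gamma/2$, and so that the shared reward is rational after rescaling by $\tau$. This library has $\gamma_c<\gamma$, and Theorem 1(b3) completes the proof. ∎
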